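# Smooth Responses and the Cost of Endogeneity: Exact Minimax Rates in a Periodic NPIV Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie (2026) shows that the minimax rate for a nonparametric structural function moves from the least squares rate to the nonparametric instrumental variables (NPIV) rate as endogeneity grows. This paper determines how far that benchmark improves when the instrument is randomly assigned and each unit's regressor responds to it sufficiently smoothly. First-stage heterogeneity may be infinite-dimensional, and no control function is assumed. We study a scalar periodic design with a bounded density and smoothness $s>1$. A link condition of degree $\varsigma>1/2$ holds for the conditional expectation operator and for its transpose. We prove matching upper and lower bounds at every magnitude of endogeneity. The degree of ill-posedness in the rate falls from $\varsigma$ to $\varsigma-1/2$ when responses may have either sign. It falls to $(\varsigma-1/2)/3$, with an exact logarithmic factor, when responses are nondecreasing, and to zero when their slopes have a positive lower bound. Random assignment without smooth responses gives no improvement.

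**Keywords:** Endogeneity, Nonparametric instrumental variables, Monotonicity, Minimax lower bound, Oscillatory integrals.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

Endogeneity makes nonparametric estimation much harder. For a function of one variable with smoothness $s$, nonparametric least squares (NP-OLS) has mean squared error (MSE) of order $r_{n,\mathrm{OLS}}=n^{-2s/(2s+1)}$ under exogeneity (Stone, 1982). In the NPIV model with degree of ill-posedness $\varsigma$, the optimal order is $r_{n,\mathrm{IV}}=n^{-2s/(2s+2\varsigma+1)}$ (Hall and Horowitz, 2005; Chen and Reiss, 2011). Xie (2026) connects the two. If $\rho$ is the squared norm of the endogeneity bias $E[U\mid X]$, the minimax MSE has order

$$r_{n,\mathrm{OLS}}+\min\{\rho,\ r_{n,\mathrm{IV}}\}. \tag{1.1}$$

The least favorable distributions behind (1.1) have an endogeneity bias that oscillates ever faster in the regressor. They are built without specifying how the instrument moves the regressor. This raises the question of whether such a bias can arise when every unit responds smoothly to a randomly assigned instrument.

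This paper answers the question for a scalar periodic design with $s>1$ and $\varsigma>1/2$, in which the link condition holds for the conditional expectation operator and its transpose. Each unit has a response path $\gamma(z)$, the value its regressor would take at instrument value $z$. Paths have sufficiently many bounded derivatives and satisfy $\gamma'\ge b$. They may be correlated with the structural error. The case $b=0$ is the monotonicity condition of Imbens and Angrist (1994), and it allows units that do not respond at all.

Our first result is a lower bound of the form (1.1), with $r_{n,\mathrm{IV}}$ replaced by

$$
r_n(b)=\begin{cases}
n^{-s/(s+\varsigma)}, & b<0,\\[2pt]
\big\{(\log n)^{(4\varsigma-2)/3}/n\big\}^{3s/(3s+\varsigma+1)}, & b=0,\\[2pt]
n^{-2s/(2s+1)}, & b>0.
\end{cases} \tag{1.2}
$$

For $b=0$, the least favorable population contains units that follow translates of $z-\sin z$. These paths are increasing but stop for an instant, and the stops conceal as much high-frequency endogeneity as monotonicity allows.

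Our second result attains this bound, including the logarithm, without knowledge of the design. The estimator adds instruments of the form $e^{-i(lX+mZ)}$. Although they involve the endogenous regressor, many of them are nearly uncorrelated with the error.

The gains are polynomial and hold under fixed endogeneity. For $s=2$ and $\varsigma=5$, the NPIV exponent is $4/15$, while the three exponents in (1.2) are $2/7$, $1/2$ and $4/5$.

**Related literature.** The closest work is Xie (2026), from which we take the indexing of the model by $\rho$. To our knowledge, no rate faster than (1.1) was known under our assumptions.

Control functions avoid ill-posedness by restricting first-stage heterogeneity (Newey, Powell, and Vella, 1999; Imbens and Newey, 2009). They generally do not exist when that heterogeneity is multidimensional (Kasy, 2011). Chetverikov and Wilhelm (2017) combine a monotone instrument with a monotone structural function, and obtain improved bounds when that function is not too steep. We impose no shape restriction on the structural function, and our rates are uniform over a Sobolev ball. Dunker et al. (2014) study estimation with a fully independent instrument. Angrist, Graddy, and Imbens (2000) use monotone response paths to interpret linear IV estimands, and Gunsilius (2019) shows that path restrictions make instrument validity testable.

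The idea behind the case $b>0$ has precedents. In discontinuity and kink designs, a smooth density of the regressor given a unit's type makes confounding smooth (Lee, 2008; Card et al., 2015). Guan et al. (2023) assume that spatial confounding vanishes at high frequencies. When $b\le0$, high frequencies can remain confounded, and a different argument is needed.

**Outline.** Section 2 presents the model and the additional instruments. Section 3 states the minimax result. Section 4 gives the lower bound and the estimator. Section 5 concludes. The appendices contain the proofs.

## 2 Set-up and Motivation

### 2.1 Setting

We observe an i.i.d. sample $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ from

$$Y=h_0(X)+U,\qquad X=\gamma(Z)\bmod 2\pi, \tag{2.1}$$

where $\gamma$ is an unobserved random function. The regressor takes values in the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The instrument has a fixed, positive, infinitely differentiable density $p_Z$ on $[0,4\pi]$, which need not be known.

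**Notation.** Integrals and densities on $\mathbb T$ refer to normalized Lebesgue measure. Let $e_k(x)=e^{ikx}$, let $f_k$ be the Fourier coefficients of $f$, and let $\langle k\rangle=\max\{1,|k|\}$. The Sobolev space $H^t$ has squared norm $\|f\|_t^2=\sum_k\langle k\rangle^{2t}|f_k|^2$. We write $\|f\|=\|f\|_0$ and $\|f\|_X^2=E|f(X)|^2$. For $K\ge1$, $\Pi_K$ is the projection onto $\mathcal H_K=\operatorname{span}\{e_k:|k|\le K\}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or $\rho$.

**Assumption 2.1** (First stage). *(i) $(U,\gamma)$ is independent of $Z$, and $E[U]=0$.*

*(ii) Almost surely, $\gamma\in C^{r+1}[0,4\pi]$, $|\gamma^{(j)}|\le B$ for $1\le j\le r+1$, and $\gamma'\ge b$.*

**Assumption 2.2** (Outcome). *$\|h_0\|_s\le L$ and $E[U^2\mid X,Z]\le\sigma^2$.*

**Assumption 2.3** (Design). *(i) Given $Z=z$, $X$ has a density $\lambda(x,z)\le C_T$ that is $2\pi$-periodic in $z$. The marginal density of $X$ satisfies $p_X\ge 1/C_T$.*

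*(ii) The operators $Tf(z)=\int f(x)\lambda(x,z)\,dx$ and $T'f(x)=\int f(z)\lambda(x,z)\,dz$ on $L^2(\mathbb T)$ satisfy, for all $f$,*

$$C_T^{-1}\|f\|_{-\varsigma}\le\|Tf\|\le C_T\|f\|_{-\varsigma},\qquad C_T^{-1}\|f\|_{-\varsigma}\le\|T'f\|\le C_T\|f\|_{-\varsigma}.$$

The condition on $T$ is the exact link condition of Chen and Reiss (2011) and Xie (2026), written in the trigonometric basis. The condition on $T'$ is an addition. Both hold if $X=Z+V$ with $V$ independent of $Z$ and $|Ee^{ikV}|\asymp\langle k\rangle^{-\varsigma}$. A bounded density makes $T$ Hilbert–Schmidt, so $\varsigma>1/2$ is necessary. Part (i) gives $\|\cdot\|_X\asymp\|\cdot\|$.

**Remark 2.1.** On an interval, paths with positive slopes move the support of $X$, which creates boundary effects. The circle removes them. The paths themselves need not be periodic. ■

### 2.2 Instruments That Involve the Regressor

Fix an infinitely differentiable function $w$ with values in $[0,1]$ that is compactly supported in $(0,4\pi)$ and positive on $[\pi,3\pi]$. By independence,

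$$E\big[Uw(Z)e^{-i(lX+mZ)}\big]=E\Big[U\int_0^{4\pi} w(z)p_Z(z)e^{-i(l\gamma(z)+mz)}\,dz\Big]. \tag{2.2}$$

For $l=0$ this is zero, which is the usual NPIV moment condition. For $l\ne0$, the inner integral is small whenever the phase is far from stationary.

**Proposition 2.1.** *Let Assumptions 2.1 and 2.2 hold. Let $l\neq0$ and $m$ be integers such that, almost surely, $|l\gamma'+m|\ge\mu>0$ on $[0,4\pi]$. Then*

$$\Big|E\big[Uw(Z)e^{-i(lX+mZ)}\big]\Big|\lesssim \exp\big(-c\min\{\mu,\ \mu^{3/2}|l|^{-1/2}\}\big)+|l|\,\mu^{-r-1},$$

*where $c>0$ depends only on $B$.*

Each slope restriction makes a different set of instruments nearly valid. Bounded slopes allow large $|m|\ge2B|l|$. Nonnegative slopes allow $l$ and $m$ of the same sign, with $|m|$ a large multiple of $|l|^{1/3}(\log n)^{2/3}$. Slopes bounded away from zero allow $m=0$ with $|l|$ large, which are the high-frequency normal equations of least squares.

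A heuristic calculation explains (1.2). If $X=Z+V$, instrument $(l,m)$ measures the coefficient of $h_0$ at frequency $k=l+m$ with strength $\langle m\rangle^{-\varsigma}$. NPIV uses only $l=0$ and obtains information $k^{-2\varsigma}$ per observation. If the instruments with $m$ of order $K$ are available, the information is $K^{1-2\varsigma}$. Up to logarithms, the three restrictions permit $K=k$, $K=k^{1/3}$ and $K=1$.

## 3 Framework and Overview of Results

Throughout, we fix $s>1$, $\varsigma>1/2$, $b\in[-1,1]$, $L>0$, $B\ge2$ and $\sigma\ge2$. We take $C_T$ large enough, depending only on $\varsigma$, to admit the design (A.1) below. The integer $r$ satisfies

$$r\ge\frac{2s+2\varsigma+1}{\kappa},\qquad \kappa=\frac{\min\{1,2\varsigma-1\}}{2\varsigma+3}. \tag{3.1}$$

We have not tried to minimize $r$. Let $\mathcal F_b(\rho)$ be the class of models (2.1) that satisfy Assumptions 2.1–2.3 and $\|E[U\mid X]\|_X^2\le\rho$. Theorems 4.1 and 4.2 together show that, for all large $n$ and uniformly in $\rho\ge0$,

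$$\inf_{\hat h}\ \sup_{F\in\mathcal F_b(\rho)}E_F\|\hat h-h_0\|_X^2\ \asymp\ r_{n,\mathrm{OLS}}+\min\{\rho,\ r_n(b)\}. \tag{3.2}$$

Apart from the logarithm, $r_n(b)=n^{-2s/(2s+2\varsigma_b+1)}$, where $\varsigma_b$ equals $\varsigma-\frac12$, $\frac13(\varsigma-\frac12)$ or $0$ as $b$ is negative, zero or positive. For $b\le0$, the three endogeneity regimes of (1.1) remain, but the risk stops growing at a polynomially smaller value of $\rho$. For $b>0$, the rate does not depend on $\rho$.

## 4 Minimax Rate Optimality

### 4.1 Minimax Lower Bound

**Theorem 4.1.** *With the constants of Section 3, for all sufficiently large $n$ and all $\rho\ge0$,*

$$\inf_{\hat h}\ \sup_{F\in\mathcal F_b(\rho)}E_F\|\hat h-h_0\|_X^2\ \gtrsim\ r_{n,\mathrm{OLS}}+\min\{\rho,\ r_n(b)\}.$$

*The bound holds on a subclass in which the distribution of $(X,Z)$ is fixed and every path is a straight line or a translate of $z-\sin z$.*

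Thus neither knowledge of the design nor further smoothness of the paths improves (3.2). Some restriction on the paths is needed, however.

**Proposition 4.1.** *If Assumption 2.1(ii) is removed from the definition of $\mathcal F_b(\rho)$, then for all large $n$ the minimax MSE is at least of order $r_{n,\mathrm{OLS}}+\min\{\rho,r_{n,\mathrm{IV}}\}$.*

**Remark 4.1.** Xie (2026) also assumes that $E[Y\mid X]$ is smooth and that $\operatorname{Var}(U\mid X,Z)$ is bounded below. In all our alternatives, this variance tends uniformly to $\pi^2/3$. When $Z$ is uniform, they also have $E[Y\mid X]$ equal to zero or to $h_0$. In that case, restrictions of this kind do not change (3.2). ■

### 4.2 An Estimator That Attains the Bound

Let $J=\lceil r_n(b)^{-1/(2s)}\rceil$, and let $A$ be a large constant. We use an index set $\mathcal I=\mathcal I_0\cup\mathcal I_1\subset\mathbb Z^2$ with weights $W_{l,m}$. The set $\mathcal I_0$ indexes the usual instruments and $\mathcal I_1$ the additional ones.

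- **For $b<0$,** set $K=J^\kappa$. Let $\mathcal I_0=\{(0,m):|m|\le AJ\}$ and $\mathcal I_1=\{(l,m):K<|m|\le AJ,\ 1\le|l|\le|m|/(2B)\}$. All weights equal $J^{2\varsigma-1}$.
- **For $b=0$,** set $K=AJ^{1/3}(\log n)^{2/3}$. Let $\mathcal I_0=\{(0,m):|m|\le AK\}$, with weight $K^{2\varsigma}$. Let $\mathcal I_1=\{\pm(l,m):1\le l\le2J,\ K<m\le AK\}$, with weight $K^{2\varsigma-1}$.
- **For $b>0$,** set $K=J^\kappa$. Let $\mathcal I_0=\{(0,m):|m|\le AK\}$, with weight $K^{2\varsigma}$. Let $\mathcal I_1=\{(l,0):K<|l|\le2J\}$, with weight $1$.

Let $\tilde h$ be the minimum-norm solution of

$$\min_{h\in\mathcal H_J}\ \sum_{(l,m)\in\mathcal I}W_{l,m}\Big|\frac1n\sum_{j=1}^n w(Z_j)e^{-i(lX_j+mZ_j)}\{Y_j-h(X_j)\}\Big|^2. \tag{4.1}$$

Let $\hat h_b$ be the $L^2(\mathbb T)$ projection of $\tilde h$ onto the real functions with $\|h\|\le L$. Let $\hat g$ be the NP-OLS estimator on $\mathcal H_{\lceil n^{1/(2s+1)}\rceil}$, projected in the same way.

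**Theorem 4.2.** *With the constants of Section 3, there is an $A$ such that, for all sufficiently large $n$ and all $\rho\ge0$,*

$$\sup_{F\in\mathcal F_b(\rho)}E_F\|\hat h_b-h_0\|_X^2\lesssim r_n(b),\qquad \sup_{F\in\mathcal F_b(\rho)}E_F\|\hat g-h_0\|_X^2\lesssim r_{n,\mathrm{OLS}}+\rho.$$

Using $\hat g$ when $\rho\le r_n(b)$ and $\hat h_b$ otherwise gives the upper bound in (3.2). The second inequality is standard and is included for completeness.

**Remark 4.2.** The estimator $\hat h_b$ does not use $\rho$ or $\lambda$. Its tuning depends on the constants of the class, including $s$, $\varsigma$ and the sign of $b$. We do not claim adaptation to these constants or to $\rho$. ■

## 5 Conclusion

In the periodic model studied here, the cost of endogeneity depends on how individual units respond to the instrument, even when the distribution of $(X,Z)$ is held fixed. Smooth responses remove half a degree of ill-posedness. Monotonicity removes two thirds of the remainder, and a positive lower bound on the slopes removes the rest. None of these gains can be increased. Nonperiodic or severely ill-posed designs, rough response paths, and data-driven tuning remain open.

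## Appendix A Proof of Main Results

Throughout, $n$ is sufficiently large.

### A.1 Proof of Proposition 2.1

We use almost analytic extensions, a standard device for oscillatory integrals (Melin and Sjöstrand, 1975). Fix a path, and put $\psi(z)=l\gamma(z)+mz$ and $v=wp_Z$. By (2.2) and $E|U|\le\sigma$, it suffices to bound $\int ve^{i\psi}$. After conjugation, we may assume $\psi'\ge\mu$.

For $F\in\{v,\psi\}$, define $\tilde F(z,y)=\sum_{j=0}^rF^{(j)}(z)(iy)^j/j!$. With $\mathcal D=\partial_y-i\partial_z$, telescoping gives

$$\mathcal D\tilde F=-iF^{(r+1)}(z)(iy)^r/r!.$$

For $0\le y\le y_0:=\min\{1,(\mu/(2B|l|))^{1/2}\}$,

$$\operatorname{Im}\tilde\psi(z,y)\ge\mu y-B|l|y^3\ge\mu y/2.$$

Let $I(y)=\int\tilde ve^{i\tilde\psi}dz$. Since $v$ has compact support, $I'(y)=\int\mathcal D(\tilde ve^{i\tilde\psi})\,dz$. Hence $|I'(y)|\lesssim|l|y^re^{-\mu y/2}$ on $[0,y_0]$, and

$$|I(0)|\le|I(y_0)|+\int_0^{y_0}|I'(y)|\,dy\lesssim e^{-\mu y_0/2}+|l|\mu^{-r-1}.\qquad■$$

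### A.2 Proof of Theorem 4.1

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $M+1\ge3$ models have structural functions at pairwise distance at least $d$. If their sample laws satisfy $\mathrm{KL}(P_j,P_0)\le(\log M)/10$, the minimax MSE is $\gtrsim d^2$.

Steps 1–4 prove the bound $\min\{\rho,r_n(b)\}$ for $b\le0$, with $J=\lceil r_n(b)^{-1/(2s)}\rceil$ and $\rho>0$. Step 5 proves the bound $r_{n,\mathrm{OLS}}$ for every $b$ and $\rho$.

**Step 1. The design and the structural functions**

There are signs $\eta_j$ with $\sup_x|\sum_{j=1}^M\eta_je^{ijx}|\le5\sqrt M$ for every $M$ (Rudin, 1959). Put $\nu_0=1$ and $\nu_j=c_0\eta_{|j|}|j|^{-\varsigma}$ for $j\ne0$. Define

$$\lambda_*=\sum_j\nu_je_j,\qquad\lambda(x,z)=\lambda_*(x-z). \tag{A.1}$$

Since $\varsigma>1/2$, summation by parts shows that the series converges uniformly. Choose $c_0>0$ so that $3/4\le\lambda_*\le5/4$. Then $Te_j=T'e_j=\nu_je_j$, so Assumption 2.3 holds.

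Let $\varphi$ be the standard logistic density. It has variance $\pi^2/3<4$ and satisfies $|\varphi'|\le\varphi$. The reference model has $h_0=0$ and $\gamma(z)=V+z$, where $U\sim\varphi$ and $V\sim\lambda_*$ are independent. It belongs to $\mathcal F_b(0)$.

Let $N=\lceil\varsigma\rceil$. Define the Prouhet–Thue–Morse signs $t_j$ by $\sum_{j<2^N}t_jx^j=\prod_{p=0}^{N-1}(1-x^{2^p})$. The product has a zero of order $N$ at $x=1$, so $\sum_jt_jQ(j)=0$ for every polynomial $Q$ of degree below $N$. Take a nonzero smooth $\chi$ with values in $[0,1]$ and compact support in $(0,1)$. For $\theta\in\{-1,1\}^J$ and $x\in[0,2\pi)$, set

$$\Psi(y)=\sum_{j<2^N}t_j\chi(2^Ny-j),\qquad h_\theta(x)=\delta\sum_{p=0}^{J-1}\theta_p\Psi\Big(\frac{Jx}{2\pi}-p\Big),$$

where $\delta^2=c_1\min\{\rho,J^{-2s}\}$ and $c_1\le1$ is chosen last.

The $j$-th derivative of $h_\theta$ is $O(\delta J^j)$. Interpolation gives $\|h_\theta\|_s\lesssim\delta J^s$, so $\|h_\theta\|_s\le L$ for small $c_1$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{J/8}$ vectors $\theta$ at pairwise Hamming distance at least $J/8$. Their functions $h_\theta$ are at distance $\gtrsim\delta$ from each other and from zero.

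Fix $\theta$, and define

$$\bar\varphi(u)=\int\varphi(u+h_\theta(x))\,dx,\qquad\xi_u(x)=\varphi(u+h_\theta(x))-\bar\varphi(u).$$

The Fourier coefficients of $\xi_u$ satisfy $\xi_{u,0}=0$ and $\int\xi_{u,k}\,du=0$. We claim that

$$\sum_{k\ne0}\Big\{(J/|k|)^{2N}+(|k|/J)^2\Big\}|\xi_{u,k}|^2\lesssim\delta^2\varphi(u)^2. \tag{A.2}$$

The second term is controlled by $|\partial_x\xi_u|\lesssim\delta J\varphi(u)$. For the first, split $y\mapsto\varphi(u+y)-\varphi(u)$ into its even part $F_e$ and its odd part $F_o$. Both are $O(\delta\varphi(u))$ for $|y|\le\delta$.

The function $F_e\circ h_\theta$ has period $2\pi/J$, so its nonzero frequencies satisfy $|k|\ge J$. Since $F_o$ is odd and the bumps have disjoint supports,

$$F_o(\delta\Psi(y))=\sum_jt_jF_o\big(\delta\chi(2^Ny-j)\big).$$

Hence, on each of the $J$ cells, $F_o\circ h_\theta$ is orthogonal to all polynomials of degree below $N$. Its $N$-fold primitive from zero therefore vanishes near the cell boundaries, is periodic, and is $O(J^{-N}\delta\varphi(u))$. Parseval's identity gives (A.2).

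**Step 2. Frequencies that admissible paths can generate**

Put $\bar K=J$ if $b<0$, and $\bar K=J^{1/3}(\log n)^{2/3}$ if $b=0$. In both cases,

$$1\le\bar K\le J,\qquad n\asymp J^{2s+1}\bar K^{2\varsigma-1}. \tag{A.3}$$

For a constant $\epsilon\in(0,1/2]$, let $K_k=\epsilon\bar K\min\{1,|k|/J\}$. Define

$$\mathcal N=\{(l,m)=(k+j,-j):k\ne0,\ |j|\le K_k\},\qquad d_{l,m}(u)=\xi_{u,k}\,\nu_j.$$

On $\mathcal N$ we have $|k|/2\le|l|\le2|k|$ and $|m/l|\le2\epsilon$. Also $d_{-l,-m}=\overline{d_{l,m}}$. When $b<0$, we require $2\epsilon\le|b|$.

Assign a path to each $(l,m)\in\mathcal N$:

$$\gamma_{l,m}(t)=\begin{cases}t-\sin t,&b=0\text{ and }lm>0,\\-(m/l)\,t,&\text{otherwise.}\end{cases}$$

Every translate of these paths satisfies Assumption 2.1(ii). The function $t\mapsto e^{-i(l\gamma_{l,m}(t)+mt)}$ is $2\pi$-periodic. Let $G_{l,m}$ be its mean. For a straight line, $G_{l,m}=1$.

For the path $t-\sin t$, Bessel's integral gives $G_{l,m}=\mathsf J_{|l|+|m|}(|l|)$, where $\mathsf J_\nu$ is the Bessel function of the first kind. In this case $|m|^3/|l|\le2K_k^3/|k|\le2\epsilon^3(\log n)^2$. Lemma B.1 then gives

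$$0<G_{l,m}\le1,\qquad G_{l,m}^{-1}\lesssim|k|^{1/3}n^{3\epsilon^{3/2}}.$$

Let $D(u)=\sum_{\mathcal N}|d_{l,m}(u)|/G_{l,m}$. By Cauchy–Schwarz and (A.2), for $t\in\{0,1/3\}$,

$$\sum_{|j|\le K_k}|\nu_j|\lesssim\bar K^{1/2},\qquad\sum_k|k|^t|\xi_{u,k}|\lesssim\delta\varphi(u)\Big(\sum_{k\ne0}\frac{|k|^{2t}}{1+k^2/J^2}\Big)^{1/2}\lesssim\delta\varphi(u)J^{t+1/2}.$$

Therefore $D/\varphi\lesssim J^{1-s}$ if $b<0$, and $D/\varphi\lesssim J^{1-s}(\log n)^{1/3}n^{3\epsilon^{3/2}}$ if $b=0$. Since $s>1$ and $J$ grows polynomially in $n$, we can fix $\epsilon$ so that, uniformly in $\theta$ and $\rho$,

$$\sup_uD(u)/\varphi(u)\to0. \tag{A.4}$$

**Step 3. The structural model**

Draw $(U,\gamma)$ independently of $Z$ from a mixture with the following components.

- In the first component, $\gamma(z)=V+z$, and $(U,V)$ has subdensity $\bar\varphi(u)\lambda_*(v)-D(u)$. This is nonnegative by (A.4).
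- In component $(l,m)\in\mathcal N$, $\gamma(z)=\alpha+\gamma_{l,m}(z-\tau)$. With respect to $du$ times the uniform law on $[0,2\pi)^2$, the vector $(U,\alpha,\tau)$ has subdensity
$$G_{l,m}^{-1}\Big\{|d_{l,m}(u)|+\operatorname{Re}\big[d_{l,m}(u)e^{i(l\alpha+m\tau)}\big]\Big\}.$$

Because $l\ne0$ on $\mathcal N$, the total mass is one and $U$ has density $\bar\varphi$. Hence $E[U]=-\int h_\theta=0$, and Assumption 2.1 holds. Set $Y=h_\theta(X)+U$.

We compute the density of $(U,X)$ given $Z=z$. In component $(l,m)$, substitute $\alpha=x-\gamma_{l,m}(z-\tau)$ modulo $2\pi$ and average over $\tau$. This turns $e^{i(l\alpha+m\tau)}$ into $G_{l,m}e^{i(lx+mz)}$. Summing over the components gives

$$
\begin{aligned}
p_\theta(u,x\mid z)&=\bar\varphi(u)\lambda_*(x-z)+\sum_{\mathcal N}d_{l,m}(u)e^{i(lx+mz)}\\
&=\varphi(u+h_\theta(x))\lambda_*(x-z)-R_u(x,z),
\end{aligned} \tag{A.5}
$$

where

$$R_u(x,z)=\sum_{k\ne0}\ \sum_{|j|>K_k}\xi_{u,k}\,\nu_j\,e^{i(k+j)x-ijz}.$$

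Since $\int d_{l,m}(u)\,du=0$, the design is (A.1) for every $\theta$. By (A.4), $p_\theta=(1+o(1))\varphi(u)\lambda_*(x-z)$ uniformly. Thus $E[U^2\mid X,Z]\le4$.

**Step 4. Endogeneity and statistical distance**

For every $t>0$, we have $\sum_{|j|>t}\nu_j^2\lesssim t^{1-2\varsigma}$. Parseval's identity on $\mathbb T^2$ and (A.2) give

$$\|R_u\|^2\lesssim\sum_{k\ne0}|\xi_{u,k}|^2K_k^{1-2\varsigma}\lesssim\delta^2\bar K^{1-2\varsigma}\varphi(u)^2. \tag{A.6}$$

By (A.5),

$$E[U\mid X=x,Z=z]=-h_\theta(x)-\frac{\int uR_u(x,z)\,du}{\lambda_*(x-z)}.$$

By (A.6) and Minkowski's inequality, this has $L^2$ norm $O(\delta)$. Hence $\|E[U\mid X]\|_X^2\le\rho$ for small $c_1$, and the model belongs to $\mathcal F_b(\rho)$.

Given $Z=z$, the density of $(Y,X)$ is $\varphi(y)\lambda_*(x-z)-R_{y-h_\theta(x)}(x,z)$. The first term is the density in the reference model. Bound the Kullback–Leibler divergence of one observation by its chi-squared divergence, and substitute $u=y-h_\theta(x)$. By (A.6) and (A.3),

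$$\mathrm{KL}(P_\theta,P_0)\lesssim n\int\frac{\|R_u\|^2}{\varphi(u)}\,du\lesssim n\delta^2\bar K^{1-2\varsigma}\lesssim c_1J.$$

For small $c_1$, the testing bound shows that the minimax MSE is $\gtrsim\delta^2\asymp\min\{\rho,r_n(b)\}$.

**Step 5. The lower bound of order $r_{n,\mathrm{OLS}}$**

Keep the law of $(U,\gamma)$ from the reference model. Use the functions $h_\theta$ with $J=\lceil n^{1/(2s+1)}\rceil$ and $\delta^2=c_1J^{-2s}$. These models belong to $\mathcal F_b(0)$, and $\mathrm{KL}(P_\theta,P_0)\lesssim n\delta^2\le c_1J$. The testing bound gives the rate $r_{n,\mathrm{OLS}}$. ■

### A.3 Proof of Proposition 4.1

Use Step 1 above with $J=\lceil n^{1/(2s+2\varsigma+1)}\rceil$. Define $p_\theta$ by the second line of (A.5), now with $R_u(x,z)=(T\xi_u)(z)$. Since $|R_u|\lesssim\delta\varphi(u)$, we again have $p_\theta=(1+o(1))\varphi(u)\lambda_*(x-z)$.

The marginals of $p_\theta$ are $\lambda_*(x-z)$ and $\bar\varphi(u)$, so $U$ is independent of $Z$. Let $\gamma(z)$ be the conditional quantile of $X\in[0,2\pi)$ given $U$ and $Z=z$, evaluated at an independent uniform variable. Then Assumption 2.1(i) holds.

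By (A.2), $\|R_u\|^2\lesssim\|\xi_u\|_{-\varsigma}^2\lesssim\delta^2J^{-2\varsigma}\varphi(u)^2$. Step 4 now gives $\|E[U\mid X]\|_X^2\le\rho$ and $\mathrm{KL}(P_\theta,P_0)\lesssim n\delta^2J^{-2\varsigma}\le c_1J$. This proves the bound $\min\{\rho,r_{n,\mathrm{IV}}\}$, and Step 5 is unchanged. ■

### A.4 Proof of Theorem 4.2

The function $\omega(z)=2\pi\sum_j(wp_Z)(z+2\pi j)$ is smooth and positive on $\mathbb T$. Define

$$\tilde Tf=\omega\,Tf,\qquad c_{l,m}(f)=E\big[w(Z)e^{-i(lX+mZ)}f(X)\big].$$

Then $c_{l,m}(f)$ is the $m$-th Fourier coefficient of $\tilde T(fe_{-l})$. For $M\ge1$, let

$$\Phi_M(f)^2=\sum_k\Big(\frac M{\max\{M,|k|\}}\Big)^{2\varsigma}|f_k|^2.$$

Let $q$ be the random vector with entries $W_{l,m}^{1/2}w(Z)e^{-i(lX+mZ)}$ for $(l,m)\in\mathcal I$, and let $Sf=E[qf(X)]$.

**Step 1. Relevance of the instruments**

We show that, for large $A$,

$$\|f\|\lesssim\|Sf\|\qquad\text{for all }f\in\mathcal H_J. \tag{A.7}$$

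The implied constants in this step do not depend on $A$.

*Case $b=0$.* Let $M=A_1K$ for a constant $A_1\ge1$, so that $2M\le J$ for large $n$. Write $f=f^-+f^0+f^+$, where $f^0=\Pi_{2M}f$, and $f^+$ and $f^-$ contain the frequencies above $2M$ and below $-2M$.

Consider the entries of $Sf$ with $M<l\le2J$ and $K<m\le AK$. For $f^+$, Lemma B.2(d) bounds the sum over all $l$ from below, and part (c) bounds the contribution of $l\notin(M,2J]$. Part (c) also bounds the entries for $f^-$, and part (d) bounds those for $f^0$. The triangle inequality gives

$$\|f^+\|\lesssim\|Sf\|+A_1^{1/2-\varsigma}\|f\|+\|f^0\|.$$

The reflected entries give the same bound for $f^-$. Fix $A_1$ large enough to absorb the middle term, so that $\|f\|\lesssim\|Sf\|+\|f^0\|$. By Lemma B.2(b),

$$\|f^0\|\le\Phi_{2M}(f)\lesssim A_1^\varsigma\|Sf\|+(A_1/A)^\varsigma\|f\|.$$

Taking $A$ large proves (A.7).

*Case $b>0$.* Let $f^0=\Pi_{2K}f$. Apply Lemma B.2(e) to $f-f^0$, and use part (c) to discard the terms with $|l|\le K$ or $|l|>2J$. Applying part (e) to $f^0$ as well, we obtain

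$$\|f-f^0\|\lesssim\|Sf\|+K^{1/2-\varsigma}\|f\|+\|f^0\|.$$

Part (b) gives $\|f^0\|\lesssim\|Sf\|+A^{-\varsigma}\|f\|$, and (A.7) follows.

*Case $b<0$.* Put $\beta=\varsigma-1/2$ and $\mathcal E=\|Sf\|+A^{-\varsigma}\|f\|$. Let $K\le M\le J$. At least $M/(2B)$ integers $l$ satisfy $|l|\le M/(2B)$. For each of them, $\mathcal I$ contains every $(l,m)$ with $M<|m|\le AJ$. By averaging over these $l$ and using Lemma B.2(b) for $|m|>AJ$, one of them satisfies

$$\|(I-\Pi_M)\tilde T(fe_{-l})\|\lesssim M^{-1/2}J^{-\beta}\|Sf\|+(AJ)^{-\varsigma}\|f\|\le M^{-\varsigma}(M/J)^\beta\mathcal E.$$

For $M'\ge M$, multiplication by $e_{-l}$ changes $\Phi_{M'}$ by a factor of at most $2^\varsigma$. Lemma B.2(a) therefore gives, for every $Q\ge2$,

$$\Phi_{QM}(f)\le C_0\Phi_M(f)+C_0Q^\varsigma(M/J)^\beta\mathcal E,$$

where $C_0$ does not depend on $Q$. Fix $Q$ with $C_0\le Q^{\beta/2}$. Iterate over $M=K,QK,Q^2K,\dots$ until $QM\ge J$, at which point $\Phi_{QM}(f)=\|f\|$. The accumulated second terms are bounded by a constant times $\mathcal E\sum_{j\ge0}Q^{j\beta/2}Q^{-j\beta}$. Thus

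$$\|f\|\lesssim(J/K)^{\beta/2}\Phi_K(f)+\mathcal E.$$

Lemma B.2(b), with cutoff $AJ$, gives $\Phi_K(f)\lesssim K^{1/2}(K/J)^\beta\mathcal E$. By (3.1), $K^{1+\beta}\le J^\beta$. Hence $\|f\|\lesssim\mathcal E$, and (A.7) follows for large $A$.

**Step 2. Approximation error and validity**

First,

$$\|Sf\|\lesssim\|f\|\qquad\text{whenever }\Pi_Jf=0. \tag{A.8}$$

For $b\ge0$, the entries in $\mathcal I_0$ contribute at most $K^\varsigma\|\tilde Tf\|\lesssim(K/J)^\varsigma\|f\|$. Those in $\mathcal I_1$ are bounded by Lemma B.2(d) or (e). For $b<0$, part (c) handles $|l|\le J/2$. The remaining entries have $|m|>J$, and part (d) applies.

Second,

$$\max_{(l,m)\in\mathcal I}\Big|E\big[Uw(Z)e^{-i(lX+mZ)}\big]\Big|\lesssim n^{-1}. \tag{A.9}$$

These moments vanish on $\mathcal I_0$. On $\mathcal I_1$, apply Proposition 2.1 with $\mu=|m|/2$, $\mu=K$ or $\mu=b|l|$, as $b$ is negative, zero or positive. In every case, $\mu\gtrsim J^\kappa$, $|l|\lesssim J$ and $n\lesssim J^{2s+2\varsigma}$. So $|l|\mu^{-r-1}\lesssim n^{-1}$ by (3.1).

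For $b\ne0$, we have $|l|\lesssim\mu$, so the exponential term is at most $\exp(-c'J^\kappa)$ for some $c'>0$. For $b=0$, we have $\mu^{3/2}|l|^{-1/2}\ge A^{3/2}(\log n)/\sqrt2$. This proves (A.9) for large $A$. We now fix $A$.

**Step 3. Sampling error**

Let $\Sigma$ be the sum of all the weights, and let $\Sigma_J$ be the sum of the $2J+1$ largest. As $b$ is negative, zero or positive, $\Sigma_J$ is at most of order $J^{2\varsigma}$, $K^{2\varsigma+1}+JK^{2\varsigma-1}$ or $K^{2\varsigma+1}+J$. Each of these is $O(nJ^{-2s})$. Since $|\mathcal I|\lesssim J^2$,

$$\Sigma_J\lesssim nJ^{-2s},\qquad\Sigma+J\max_{\mathcal I}W_{l,m}\lesssim nJ^{1-2s}. \tag{A.10}$$

Moreover, $\|q\|^2\le\Sigma$. Since $\lambda$ is bounded, Parseval's identity gives $E[qq^*]\preceq C\operatorname{diag}(W)$.

Let $S_J$ be the matrix of $S$ on $\mathcal H_J$, and let $\hat S$ be its sample analogue. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $d_1\times d_2$ matrices with $\|M_j\|\le a$, it states that

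$$P\Big(\Big\|\sum_jM_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+at/3}\Big),$$

where $v=\max\{\|\sum_jEM_jM_j^*\|,\|\sum_jEM_j^*M_j\|\}$.

For $\hat S-S_J$, (A.10) gives $v\lesssim J^{1-2s}$ and $a^2\lesssim\Sigma J/n^2\lesssim J^{2-2s}/n$. Since $J\log n\le n$, with probability at least $1-n^{-1}$,

$$\|\hat S-S_J\|^2\lesssim J^{1-2s}\log n=o(1). \tag{A.11}$$

Let $\zeta=n^{-1}\sum_jq_j\{Y_j-\Pi_Jh_0(X_j)\}$. By (A.8)–(A.10),

$$\|E\zeta\|\lesssim\Sigma^{1/2}/n+J^{-s}\lesssim J^{-s}.$$

Assumption 2.2 gives $\|h_0-\Pi_Jh_0\|_\infty\lesssim1$, and hence $\operatorname{Cov}(\zeta)\preceq Cn^{-1}\operatorname{diag}(W)$.

Let $\mathsf P$ be the orthogonal projection onto the range of $S_J$. Its diagonal entries lie in $[0,1]$ and sum to $2J+1$, so $\operatorname{tr}(\mathsf P\operatorname{diag}(W))\le\Sigma_J$. It follows that

$$E\|\mathsf P\zeta\|^2\lesssim J^{-2s},\qquad E\|\zeta\|^2\lesssim J^{1-2s}. \tag{A.12}$$

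**Step 4. The risk bounds**

On the event (A.11), the smallest singular value of $\hat S$ is bounded away from zero by (A.7). Since $S_J^*(I-\mathsf P)=0$,

$$\tilde h-\Pi_Jh_0=(\hat S^*\hat S)^{-1}\hat S^*\mathsf P\zeta+(\hat S^*\hat S)^{-1}(\hat S-S_J)^*(I-\mathsf P)\zeta.$$

Hence $\|\tilde h-\Pi_Jh_0\|\lesssim\|\mathsf P\zeta\|+\|\hat S-S_J\|\,\|\zeta\|$. The final projection does not increase the error, and it bounds the error by $2L$ off this event. By (A.12) and $s>1$,

$$E\|\hat h_b-h_0\|^2\lesssim J^{-2s}+J^{2-4s}\log n+n^{-1}\lesssim r_n(b).$$

For $\hat g$, repeat Steps 3 and 4 with $J=\lceil n^{1/(2s+1)}\rceil$ and $q=(e_{-l}(X))_{|l|\le J}$. Now $Sf=\Pi_J(fp_X)$, so (A.7) and (A.8) follow from the bounds on $p_X$. Bessel's inequality gives $\|E[qU]\|^2\lesssim\rho$, which replaces (A.9). Thus $E\|\zeta\|^2\lesssim\rho+r_{n,\mathrm{OLS}}$, and the second claim follows. ■

## Appendix B Technical Lemmas

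**Lemma B.1.** *For all integers $l,m\ge1$,*

$$\mathsf J_{l+m}(l)=\frac1{2\pi}\int_0^{2\pi}e^{i(l\sin t-(l+m)t)}\,dt\ \gtrsim\ l^{-1/3}\exp\big(-2m^{3/2}l^{-1/2}\big).$$

*Proof.* We use three classical facts (Watson, 1944, §§3.2, 8.2 and 15.3):

- $\mathsf J_{\nu-1}(x)+\mathsf J_{\nu+1}(x)=(2\nu/x)\mathsf J_\nu(x)$;
- $l^{1/3}\mathsf J_l(l)$ has a positive limit;
- $\mathsf J_\nu(x)>0$ for $0<x\le\nu$.

Let $y_j=\mathsf J_{l+j}(l)>0$ and $t=2\sqrt{m/l}$. For $0<j<2m$,

$$y_{j-1}+y_{j+1}=2(1+j/l)y_j\le2\cosh(t)\,y_j.$$

The sequence $z_j=y_j-y_0\sinh((2m-j)t)/\sinh(2mt)$ also satisfies $z_{j-1}+z_{j+1}\le2\cosh(t)z_j$, with $z_0=0$ and $z_{2m}>0$. At a negative interior minimum we would have $2z_j\le2\cosh(t)z_j<2z_j$, which is impossible. Hence

$$y_m\ge\frac{y_0}{2\cosh(mt)}\ge\frac{y_0}2e^{-mt}.\qquad■$$

**Lemma B.2.** *Let Assumption 2.3 hold, and use the notation of Appendix A.4. Uniformly over $f\in L^2(\mathbb T)$ and $1\le K\le M$, the following hold.*

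*(a) $\Phi_M(f)\lesssim\Phi_K(f)+M^\varsigma\|(I-\Pi_K)\tilde Tf\|$.*

*(b) $\|(I-\Pi_M)\tilde Tf\|\lesssim M^{-\varsigma}\|f\|$, and $\Phi_K(f)\lesssim K^\varsigma\|\Pi_M\tilde Tf\|+(K/M)^\varsigma\|f\|$.*

*(c) If $|k-l|\ge M$ whenever $f_k\ne0$ and $l\in\mathcal L$, then $\sum_{l\in\mathcal L}\sum_m|c_{l,m}(f)|^2\lesssim M^{1-2\varsigma}\|f\|^2$.*

*(d) $\sum_l\sum_{|m|>K}|c_{l,m}(f)|^2\asymp K^{1-2\varsigma}\|f\|^2$. For all large $A$, the same holds with $m$ restricted to $K<m\le AK$, or to $K<-m\le AK$, with constants independent of $A$.*

*(e) $\sum_l|c_{l,0}(f)|^2\asymp\|f\|^2$.*

*Proof.* The operator $T'$ extends to a map $H^{-\varsigma}\to L^2$ that is bounded above and below. Its range is dense because $T$ is injective, so it is an isomorphism. By duality, $T:L^2\to H^\varsigma$ is an isomorphism. Multiplication by $\omega$ is an isomorphism of $L^2$ and of $H^\varsigma$. Thus $\tilde T$ maps $L^2$ onto $H^\varsigma$, and

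$$\|\tilde Tf\|\asymp\|f\|_{-\varsigma},\qquad\|\tilde Tf\|_\varsigma\asymp\|f\|. \tag{B.1}$$

We use the splitting argument of real interpolation. The quantity $\|\Pi_Kg\|_\varsigma+K^\varsigma\|(I-\Pi_K)g\|$ is at most $2\|g\|_\varsigma$ and at most $2K^\varsigma\|g\|$. Apply the first bound to $g=\tilde T\Pi_Kf$ and the second to $g=\tilde T(I-\Pi_K)f$. By (B.1),

$$\|\Pi_K\tilde Tf\|_\varsigma+K^\varsigma\|(I-\Pi_K)\tilde Tf\|\lesssim\Phi_K(f). \tag{B.2}$$

(a) Let $g=\tilde T^{-1}\Pi_K\tilde Tf$. Then $\Phi_M(f)\le\|g\|+M^\varsigma\|f-g\|_{-\varsigma}$. Apply (B.1) and (B.2).

(b) The first claim follows from the second relation in (B.1). The second claim then follows from $\Phi_K(f)\le K^\varsigma\|f\|_{-\varsigma}\lesssim K^\varsigma\|\tilde Tf\|$.

(c) By (B.1), the sum is of order $\sum_k|f_k|^2\sum_{l\in\mathcal L}\langle k-l\rangle^{-2\varsigma}$.

(d) Since $\varsigma>1/2$, we have $\sum_l\Phi_K(fe_{-l})^2\asymp K\|f\|^2$. Apply (B.2) to $fe_{-l}$, square, and sum over $l$. This gives the upper bound. Doing the same with part (a) gives

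$$M\|f\|^2\lesssim K\|f\|^2+M^{2\varsigma}\sum_l\sum_{|m|>K}|c_{l,m}(f)|^2.$$

Taking $M$ to be a large fixed multiple of $K$ gives the lower bound. By the upper bound, the terms with $|m|>AK$ make up a fraction $O(A^{1-2\varsigma})$ of the sum. Finally, Parseval's identity gives

$$\sum_l|c_{l,m}(f)|^2=\int|f|^2|\Lambda_m|^2,\qquad\Lambda_m(x)=\int\omega(z)\lambda(x,z)e^{-imz}\,dz.$$

Since $\Lambda_{-m}=\overline{\Lambda_m}$, positive and negative $m$ contribute equally.

(e) Take $m=0$ in the last display, and note that $\Lambda_0\asymp p_X\asymp1$. ■
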